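# Graph-free characterizations of faithfulness for local independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local independence and Granger noncausality are represented in graphs by $\mu$-separation. Mogensen (2024) characterized faithfulness to a directed graph by transitivity conditions which refer to the separations of that graph. We extend this theorem to systems with hidden processes, and we give axioms, stated in terms of the independence model alone, which hold exactly when the model is Markov and faithful to some graph. We then determine how many conditioning sets such axioms must compare at once. Without hidden processes, the answer is three. With $n$ observed processes and arbitrarily many hidden ones, it is of order $n^2$. A single hidden process already rules out every finite list of graphoid-type axioms. The lower bounds with hidden processes hold even among stationary Gaussian time series.

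## 1 Introduction

Structure learning in stochastic processes commonly assumes that the observed independences are exactly the separations of some graph. It is natural to ask which independence models have this property, and how much of a model one must inspect to discover that it does not. For conditional independence, Pearl and Paz (1987) gave finitely many axioms for undirected graphs, and Sadeghi (2017) treated mixed graphs using an auxiliary preordering of the nodes.

For local independence, Mogensen (2024, Theorem 3.1) proved that faithfulness to a directed graph is equivalent to four transitivity conditions, and he constructed a faithful directed graph from an arbitrary model. His conditions refer to the separations of a candidate graph, and they do not cover hidden processes.

In this paper, we remove both restrictions (Theorems 3.2 and 3.3). Our axioms compare at most three conditioning sets at a time in the fully observed case, and $O(n^2)$ in general. We prove that the first number is optimal and that the second is optimal up to a constant factor (Theorem 4.2). Proofs are in the appendix.

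### 1.1 Local Independence and Granger Causality

Let $X=(X^\alpha)_{\alpha\in V}$ be a stochastic process with $|V|=n$. Informally, $B$ is *locally independent* of $A$ given $C$ if the past of $X^A$ does not help to predict the immediate future of $X^B$ once the past of $X^C$ is known (Didelez, 2008). We need a formal definition only in discrete time. The *Granger model* of $X$ is the set of triples $(A,B,C)$ such that
$$X^\beta_t \perp\!\!\!\perp X^A_{<t}\mid X^C_{<t}\qquad\text{for all } t \text{ and all }\beta\in B.$$
We allow the coordinate processes $X^\alpha$ to be vector-valued.

### 1.2 Graph Prerequisites

A *directed mixed graph* (DMG) has directed edges $\alpha\to\beta$ and bidirected edges $\alpha\leftrightarrow\beta$. Cycles and loops are allowed. A *directed graph* (DG) has no bidirected edges. We write $\mathrm{pa}(B)$ and $\mathrm{an}(B)$ for the parents and ancestors of $B$, with $B\subseteq \mathrm{an}(B)$. An interior occurrence of a node on a walk is a *collider* if both adjacent edges have a head there, and a *noncollider* otherwise.

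**Definition 1.1** ($\mu$-separation; Mogensen and Hansen, 2020). A walk from $\alpha$ to $\beta$ with at least one edge is *connecting* given $C$ if $\alpha\notin C$, its last edge has a head at $\beta$, its colliders are in $\mathrm{an}(C)$, and its noncolliders are outside $C$. The set $B$ is *$\mu$-separated* from $A$ given $C$ if no walk from $A$ to $B$ is connecting given $C$.

We call a connecting walk *open* if all its colliders are in $C$. If there is a connecting walk from $\alpha$ to $\beta$, then there is an open one (Mogensen and Hansen, 2020, Proposition 3.3). Two further facts follow from the definition.

* **(W1)** A connecting walk contains no directed edge whose tail is in $C$.
* **(W2)** Every node on a connecting walk from $\alpha$ to $\beta$ is in $\mathrm{an}(C\cup\{\alpha,\beta\})$.

### 1.3 Independence Models and Faithfulness

An *independence model* $\mathcal I$ over $V$ is a set of triples $(A,B,C)$ of subsets of $V$. It satisfies *decomposition* if it is closed under shrinking $A$ and $B$. A triple $(\alpha,\beta,C)$ with $\alpha,\beta\in V$ and $\alpha\notin C$ is *elementary*, and $\beta$ is its *target*. Two models *agree at* $C$ if they contain the same triples with conditioning set $C$.

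The $\mu$-separations of a DMG $\mathcal G$ form a model $\mathcal I(\mathcal G)$. We say that $\mathcal I$ is *Markov* to $\mathcal G$ if $\mathcal I(\mathcal G)\subseteq\mathcal I$, and *faithful* to $\mathcal G$ if $\mathcal I\subseteq\mathcal I(\mathcal G)$.

### 1.4 Partial Observation

For $L=0,1,\dots$, let $\mathbb M_L$ consist of the restrictions to $V$ of the models $\mathcal I(\mathcal D)$, where $\mathcal D$ is a DG on $V$ and at most $L$ additional, hidden nodes. Let $\mathbb M_\infty$ consist of the models of all DMGs on $V$.

The restriction of a DMG model to a subset of the nodes is the model of a DMG, the *latent projection* (Mogensen and Hansen, 2020, Section 3.2). The projection has an edge, with the same end marks, for each collider-free walk whose interior nodes are hidden. Hence $\mathbb M_0\subseteq\mathbb M_1\subseteq\dots\subseteq\mathbb M_\infty$.

## 2 Transitivity Conditions

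The *dependence relation* of $\mathcal I$ at $C$ consists of the pairs $(\alpha,\beta)$ with $\alpha\notin C$ and $(\alpha,\beta,C)\notin\mathcal I$. We write $\alpha\rightsquigarrow\beta$ for such a pair when $\mathcal I$ and $C$ are understood.

**Definition 2.1** (Transitivity conditions). Let $C\subseteq V$, and let $\rightsquigarrow$ be any relation from $V\setminus C$ to $V$. The conditions of an edge $\alpha\to\beta$ are void if $\alpha\in C$. Otherwise they are, for all $\gamma,\delta$:

* **T0** $\alpha\rightsquigarrow\beta$.
* **T1** If $\gamma\rightsquigarrow\alpha$, then $\gamma\rightsquigarrow\beta$.
* **T2** If $\beta\in C$, $\gamma\rightsquigarrow\beta$ and $\alpha\rightsquigarrow\delta$, then $\gamma\rightsquigarrow\delta$.
* **T3** If $\beta\notin C$ and $\alpha\rightsquigarrow\delta$, then $\beta\rightsquigarrow\delta$.

The conditions of an edge $\alpha\leftrightarrow\beta$ are, for both orders of its endpoints and all $\gamma$:

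* **T4** If $\alpha\notin C$, then $\alpha\rightsquigarrow\beta$.
* **T5** If $\alpha\in C$ and $\gamma\rightsquigarrow\alpha$, then $\gamma\rightsquigarrow\beta$.

An edge is *transitive* for $\mathcal I$ if its conditions hold for the dependence relation of $\mathcal I$ at every $C$.

Conditions T0–T3 are those of Mogensen (2024), with the necessary restriction $\beta\notin C$ made explicit in T3. Conditions T4 and T5 are the potential-sibling conditions of Mogensen and Hansen (2020) and Mogensen (2023). They used them, for models already known to be in $\mathbb M_\infty$, to find the greatest graph in an equivalence class.

**Lemma 2.2.** *The dependence relation of $\mathcal I(\mathcal G)$ at $C$ is the least relation satisfying the conditions of all edges of $\mathcal G$. Each of its pairs is the conclusion of one of these conditions whose premises hold in the relation.*

In particular, the edges of $\mathcal G$ are transitive for $\mathcal I(\mathcal G)$. Moreover, adding an edge whose conditions hold at $C$ does not change the model at $C$.

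We also need a description of separation which does not mention walks.

**Definition 2.3** (Cut). A *cut* is a triple $(C,T,H)$ of subsets of $V$ with $T\cap C=\emptyset$. The following edges *cross* it:

1. $u\to y$ with $u\in T\cup(H\setminus C)$ and $y\notin H$;
2. $u\to y$ with $u\notin C\cup T$ and $y\in T\cup(H\cap C)$;
3. $u\leftrightarrow y$ with $u\in T\cup(H\cap C)$ and $y\notin H$.

**Lemma 2.4.** *An elementary triple $(\alpha,\beta,C)$ is in $\mathcal I(\mathcal G)$ if and only if some cut $(C,T,H)$ with $\alpha\in T$ and $\beta\notin H$ is crossed by no edge of $\mathcal G$.*

## 3 Characterization of Faithfulness

**Definition 3.1.** We say that $\mathcal I$ is *transitively closed* with respect to a DMG $\mathcal G$ if the conditions of every edge of $\mathcal G$ hold at every $C$, with premises read in $\mathcal I(\mathcal G)$ and conclusions read in $\mathcal I$. We let $\mathcal F_{\mathcal I}$ be the DMG of all edges that are transitive for $\mathcal I$.

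**Theorem 3.2.** *Let $\mathcal I$ satisfy decomposition and let $\mathcal G$ be a DMG.*

*(a) $\mathcal I$ is faithful to $\mathcal G$ if and only if it is transitively closed with respect to $\mathcal G$.*

*(b) $\mathcal I$ is faithful to $\mathcal F_{\mathcal I}$.*

*(c) If $\mathcal I$ is Markov to $\mathcal G$, then it is faithful to $\mathcal G$ if and only if $\mathcal G\subseteq\mathcal F_{\mathcal I}$.*

Parts (a) and (b) extend Theorems 3.1 and 3.3 of Mogensen (2024) from DGs to DMGs, and the proof adapts his decomposition of walks.

We now dispense with the candidate graph. Each of the following axioms is required for all choices of the nodes and sets that appear in it.

* **A0** $(A,B,C)\in\mathcal I$ if and only if $(\alpha,\beta,C)\in\mathcal I$ for all $\alpha\in A\setminus C$ and $\beta\in B$.
* **A1** If $(V,\beta,C_1),(V,\beta,C_2)\in\mathcal I$, then $(V,\beta,C_1\cap C_2)\in\mathcal I$.
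* **A2** Let $B_1\subseteq C_1$, $B_2\subseteq C_2$ and $B_1\cup B_2=C_1\cup C_2$. If $(V,B_1\cup\{\beta\},C_1)$ and $(V,B_2,C_2)$ are in $\mathcal I$, then $(C_2,\beta,C_1\cap C_2)\in\mathcal I$.
* **A3** If $(\alpha,\beta,V\setminus\{\alpha\})\notin\mathcal I$, then $\alpha\to\beta$ is transitive for $\mathcal I$.
* **A4** If $(C,T,H)$ is a cut and $(T,V\setminus H,C)\notin\mathcal I$, then some edge that is transitive for $\mathcal I$ crosses the cut.

Transitivity of an edge is a property of $\mathcal I$ and a pair of nodes, so none of the axioms refers to a graph.

**Theorem 3.3.** *Let $\mathcal I$ be any independence model.*

*(a) $\mathcal I$ is Markov and faithful to some DG if and only if it satisfies A0–A3.*

*(b) $\mathcal I$ is Markov and faithful to some DMG if and only if it satisfies A0 and A4. In this case, $\mathcal I=\mathcal I(\mathcal F_{\mathcal I})$.*

Axiom A1 is a form of left intersection (Didelez, 2006). Axiom A2 plays the role of the cancellation property among the graphoid conditions from which Mogensen et al. (2018) derive the global Markov property for DGs. Their conditions could also be combined with A3 to obtain a finite list. The point of A0–A3 is that the list is optimal in the sense of the next section.

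Mogensen (2024) requires all directed loops to be present. To follow this convention, add $(\alpha,\alpha,V\setminus\{\alpha\})\notin\mathcal I$ to (a), and transitivity of the directed loops to (b). The next section holds under either convention, since the graphs in its examples contain all directed loops.

## 4 Detection of Faithfulness Violations

A violation of faithfulness is *detectable* if no graph in the class under consideration represents the observed model (Zhang and Spirtes, 2008; Mogensen, 2024). We measure how much of the model is needed for the detection.

**Definition 4.1.** Let $h_L(n)$ be the least $k$ with the following property. For every model $\mathcal I\notin\mathbb M_L$ over $n$ nodes, there are at most $k$ conditioning sets such that no member of $\mathbb M_L$ agrees with $\mathcal I$ at all of them.

Call a condition on $\mathcal I$ *$k$-local* if it depends only on the triples whose conditioning set is among $k$ given sets. Then $\mathbb M_L$ is characterized by a collection of $k$-local conditions exactly when $k\ge h_L(n)$.

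**Theorem 4.2.**

*(a) For $n\ge3$, $h_0(n)=3$.*

*(b) For $n\ge5$ and $1\le L\le\infty$, $h_L(n)\ge\lfloor (n+1)/2\rfloor$.*

*(c) For $n\ge18$,*
$$\binom{\lfloor (n-3)/5\rfloor}{2}+1\;\le\; h_\infty(n)\;\le\;\frac{3n^2+n}{2}+1 .$$

The upper bounds follow from Theorem 3.3. For the lower bounds, we construct models which are not graphical although every small part of them is. This is the general strategy behind the nonaxiomatizability theorems for conditional independence (Studený, 1992; Sullivant, 2009). For related results on acyclic graphs, see Geiger (1987) and Li (2008).

### 4.1 One Hidden Process

**Example 4.3.** Let $m\ge2$, $U=\{u_1,\dots,u_m\}$, $W=\{w_1,\dots,w_m\}$ and $V=U\cup W\cup\{x\}$. The graph $\mathcal G_0$ has all directed loops and the edges
$$w_i\to w_j,\quad u_i\leftrightarrow u_j,\quad u_i\to x\quad(\text{all } i,j),\qquad w_i\to u_j\quad(i\ne j).$$
For $j\ge1$, let $\mathcal G_j$ be $\mathcal G_0$ with $x\to u_j$ added. One hidden common parent of $U$ produces all the bidirected edges, so $\mathcal I(\mathcal G_j)\in\mathbb M_1$ for $0\le j\le m$.

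Let $\mathcal I_m$ agree with $\mathcal I(\mathcal G_1)$ at the sets $C$ with $U\subseteq C$ and $x\notin C$, and with $\mathcal I(\mathcal G_0)$ at all other sets.

Any one of the edges $x\to u_j$ explains the dependences that $\mathcal I_m$ adds to $\mathcal G_0$. Each of these edges is contradicted at some conditioning set, but no set contradicts two of them.

**Proposition 4.4.** *The model $\mathcal I_m$ is not in $\mathbb M_\infty$. For any $m$ conditioning sets, one of $\mathcal I(\mathcal G_0),\dots,\mathcal I(\mathcal G_m)$ agrees with $\mathcal I_m$ at all of them.*

### 4.2 Many Hidden Processes

**Example 4.5.** Let $m\ge3$. The nodes are three *sources* $x,v,w$ and $m$ *blocks* $K_l=\{p_l,a_l,r_l,s_l,b_l\}$, so that $n=5m+3$. The graph $\mathcal H_0$ has all directed loops, all directed edges within each block, and
$$x\to p_1,\qquad v\to p_l,\,a_l,\,r_l,\qquad w\to p_l,\,a_l,\,b_l\qquad(\text{all } l).$$
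Its bidirected edges are
$$p_1\leftrightarrow p_2\leftrightarrow\dots\leftrightarrow p_m\leftrightarrow a_m,$$
$$a_i\leftrightarrow a_j,\quad b_i\leftrightarrow b_j\quad(\text{all } i,j),\qquad r_i\leftrightarrow s_j,\quad s_i\leftrightarrow b_j\quad(i<j).$$
For $i<j$, let $\mathcal H_{ij}$ be $\mathcal H_0$ with $a_i\leftrightarrow b_j$ added.

Let $\mathcal J_m$ agree with $\mathcal I(\mathcal H_{12})$ at $C_0=V\setminus\{x\}$, and with $\mathcal I(\mathcal H_0)$ at all other sets.

**Proposition 4.6.** *The model $\mathcal J_m$ is not in $\mathbb M_\infty$. For any $\binom m2$ conditioning sets, $\mathcal I(\mathcal H_0)$ or one of the $\mathcal I(\mathcal H_{ij})$ agrees with $\mathcal J_m$ at all of them.*

All graphs in Example 4.5 have the same directed edges. The quadratic bound therefore persists even if the ancestral order of the nodes is given. This contrasts with the characterization of Sadeghi (2017) for conditional independence.

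### 4.3 Gaussian Time Series

One might hope that these models cannot arise from a stochastic process. The next result shows that they do.

**Proposition 4.7.** *Each of $\mathcal I_m$ and $\mathcal J_m$ is the Granger model of a stationary Gaussian time series with vector-valued coordinate processes.*

By a *graphoid-type axiom* we mean a Boolean combination of finitely many statements $(A,B,C)\in\mathcal I$, required for all nodes and sets that meet side conditions not involving $\mathcal I$. Disjunctions and negations are allowed.

**Corollary 4.8.** *Every finite list of graphoid-type axioms that holds throughout $\mathbb M_1$, for all $n$, also holds in the Granger model of some stationary Gaussian time series which is not Markov and faithful to any DMG. In particular, no such list characterizes $\mathbb M_L$ for any $1\le L\le\infty$.*

## 5 Discussion

In a fully observed system, every detectable violation of faithfulness shows up in three conditioning sets, whatever the feedback structure. With hidden processes, $O(n^2)$ sets always suffice, and this order is sometimes needed. Consistency checks of bounded size can therefore be complete in the first setting and cannot be complete in the second.

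For fixed finite $L\ge1$ we have proved a linear lower bound, but we have not determined the order of $h_L(n)$. We also leave open whether Proposition 4.7 holds with scalar Gaussian coordinates.

## References

Didelez, V. (2006). Asymmetric separation for local independence graphs. *Proceedings of UAI*.

Didelez, V. (2008). Graphical models for marked point processes based on local independence. *Journal of the Royal Statistical Society B*, 70, 245–264.

Geiger, D. (1987). The non-axiomatizability of dependencies in directed acyclic graphs. Technical report, UCLA.

Geiger, D. and Pearl, J. (1988). On the logic of causal models. *Proceedings of UAI*.

Li, S. (2008). Causal models have no complete axiomatic characterization. arXiv:0804.2401.

Mogensen, S. W. (2023). Weak equivalence of local independence graphs. arXiv:2302.12541.

Mogensen, S. W. (2024). Faithful graphical representations of local independence. *Proceedings of AISTATS*, PMLR 238, 2989–2997. arXiv:2310.13796.

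Mogensen, S. W. and Hansen, N. R. (2020). Markov equivalence of marginalized local independence graphs. *Annals of Statistics*, 48, 539–559.

Mogensen, S. W., Malinsky, D. and Hansen, N. R. (2018). Causal learning for partially observed stochastic dynamical systems. *Proceedings of UAI*.

Pearl, J. and Paz, A. (1987). Graphoids: a graph-based logic for reasoning about relevance relations. *Advances in Artificial Intelligence II*, 357–363.

Sadeghi, K. (2017). Faithfulness of probability distributions and graphs. *Journal of Machine Learning Research*, 18.

Spirtes, P., Glymour, C. and Scheines, R. (1993). *Causation, Prediction, and Search*. Springer.

Studený, M. (1992). Conditional independence relations have no finite complete characterization. *Transactions of the 11th Prague Conference*, B, 377–396.

Sullivant, S. (2009). Gaussian conditional independence relations have no finite complete characterization. *Journal of Pure and Applied Algebra*, 213, 1502–1506.

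Zhang, J. and Spirtes, P. (2008). Detection of unfaithfulness and robust causal inference. *Minds and Machines*, 18, 239–271.

## Appendix A: Proofs

**Proof of Lemma 2.2.** The dependence relation satisfies the conditions of every edge of $\mathcal G$. For T0 and T4, the edge itself is an open walk. For T1 and T5, append the edge to an open walk ending at $\alpha$. For T3, prepend $\beta\leftarrow\alpha$. For T2, join the two open walks by $\beta\leftarrow\alpha$. In each case, every new interior node is a collider in $C$ or a noncollider outside $C$.

Now let $\omega$ be an open walk from $\gamma$ to $\delta$. We show that $\gamma\rightsquigarrow\delta$ is the conclusion of a condition whose premises are witnessed by shorter open walks. This proves the second statement, and minimality follows by induction on the length.

If $\omega$ has one edge, use T0 or T4.

Suppose that $\omega$ traverses a directed edge backwards, and let $\beta\leftarrow\alpha$ be the first such step. It is not the last step, so $\alpha$ is a noncollider, $\alpha\notin C$, and the rest of $\omega$ is open from $\alpha$ to $\delta$. If it is the first step of $\omega$, use T3. Otherwise the preceding edge has a head at $\beta$. Then $\beta\in C$, the initial segment is open from $\gamma$ to $\beta$, and we use T2.

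In the remaining case, $\omega$ has at least two edges, each with a head at its later end. Deleting the last edge leaves an open walk from $\gamma$ to some node $\alpha$. If the deleted edge is directed, then $\alpha\notin C$ and we use T1. If it is bidirected, then $\alpha\in C$ and we use T5. ∎

**Proof of Lemma 2.4.** Suppose that no edge of $\mathcal G$ crosses $(C,T,H)$. Consider the relation of all pairs $(\gamma,\delta)$ with $\gamma\notin C$ such that $\gamma\notin T$ or $\delta\in H$. For the edges of $\mathcal G$, it satisfies T0 and T1 because there is no crossing of type 1. It satisfies T2 and T3 because there is none of type 2, and T4 and T5 because there is none of type 3. By Lemma 2.2, it contains the dependence relation. Hence $(T,V\setminus H,C)\in\mathcal I(\mathcal G)$.

Conversely, let $(\alpha,\beta,C)\in\mathcal I(\mathcal G)$. Using the dependence relation of $\mathcal I(\mathcal G)$ at $C$, put
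$$H=\{y:\alpha\rightsquigarrow y\},\qquad T=\{u\notin C: u\rightsquigarrow y\text{ implies }y\in H\}.$$
Then $\alpha\in T$ and $\beta\notin H$. Let $u\to y$ be an edge with $u\notin C$. If $u\in T$, then $y\in H$ by T0, and if $u\in H$, then $y\in H$ by T1. If $y\in H\cap C$, then $u\in T$ by T2, and if $y\in T$, then $u\in T$ by T3. Finally, let $u\leftrightarrow y$ be an edge. If $u\in T$ or $u\in H\cap C$, then $y\in H$ by T4 or T5, respectively. So no edge crosses the cut. ∎

**Proof of Theorem 3.2.** By decomposition, $\mathcal I$ is faithful to $\mathcal G$ if and only if, at every $C$, the dependence relation of $\mathcal I$ contains that of $\mathcal I(\mathcal G)$.

(a) By Lemma 2.2, the conclusions required by transitive closure are exactly the pairs in the latter relation.

(b) The dependence relation of $\mathcal I$ satisfies the conditions of all edges of $\mathcal F_{\mathcal I}$. Apply the minimality in Lemma 2.2.

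(c) If $\mathcal I=\mathcal I(\mathcal G)$, the edges of $\mathcal G$ are transitive by Lemma 2.2. If $\mathcal G\subseteq\mathcal F_{\mathcal I}$, then (b) gives $\mathcal I\subseteq\mathcal I(\mathcal F_{\mathcal I})\subseteq\mathcal I(\mathcal G)$. ∎

**Proof of Theorem 3.3.** Every $\mathcal I(\mathcal G)$ satisfies A0. This axiom implies decomposition, and two models satisfying it can be compared on elementary triples.

*Part (b).* Let $\mathcal I=\mathcal I(\mathcal G)$, and let $(C,T,H)$ be a cut with $(T,V\setminus H,C)\notin\mathcal I$. By Lemma 2.4, an edge of $\mathcal G$ crosses the cut. This edge is transitive, so A4 holds.

Conversely, assume A0 and A4. Theorem 3.2(b) gives $\mathcal I\subseteq\mathcal I(\mathcal F_{\mathcal I})$. For an elementary $(\alpha,\beta,C)\in\mathcal I(\mathcal F_{\mathcal I})$, Lemma 2.4 gives a cut with $\alpha\in T$ and $\beta\notin H$ which no transitive edge crosses. By A4 and A0, $(\alpha,\beta,C)\in\mathcal I$.

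*Part (a), necessity.* Let $\mathcal I=\mathcal I(\mathcal D)$ for a DG $\mathcal D$. By (W1),
$$(V,B,C)\in\mathcal I(\mathcal D)\iff \mathrm{pa}(B)\subseteq C. \tag{1}$$
This gives A1. It also shows that the premise of A3 means that $\alpha\to\beta$ is in $\mathcal D$, so A3 follows from Lemma 2.2.

Under the premises of A2, put
$$C=C_1\cap C_2,\qquad T=C_2\setminus C_1,\qquad H=V\setminus(B_1\cup\{\beta\}).$$
The parents of $V\setminus H$ lie in $C_1$. This set is disjoint from $T\cup(H\setminus C)$, since $C_1\setminus C\subseteq B_1$. Moreover, $T\cup(H\cap C)\subseteq B_2$, and the parents of $B_2$ lie in $C_2=C\cup T$. Thus no edge crosses $(C,T,H)$. Lemma 2.4 and A0 give $(C_2,\beta,C)\in\mathcal I$.

*Part (a), sufficiency.* Let $\mathcal D$ contain $\alpha\to\beta$ exactly when $(\alpha,\beta,V\setminus\{\alpha\})\notin\mathcal I$. By A3, $\mathcal D\subseteq\mathcal F_{\mathcal I}$, so $\mathcal I\subseteq\mathcal I(\mathcal D)$ by Theorem 3.2(b).

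Suppose that $\mathrm{pa}(\beta)\subseteq C$. By A0, $(V,\beta,V)\in\mathcal I$, and $(V,\beta,V\setminus\{\alpha\})\in\mathcal I$ for each $\alpha\notin C$. Repeated use of A1 gives $(V,\beta,C)\in\mathcal I$. Using A0 again,
$$\mathrm{pa}(B)\subseteq C\ \Longrightarrow\ (V,B,C)\in\mathcal I. \tag{2}$$

Let $(\alpha,\beta,C)\in\mathcal I(\mathcal D)$ be elementary, and take a cut $(C,T,H)$ as in Lemma 2.4. Put
$$B_1=V\setminus(H\cup T),\quad C_1=C\cup B_1,\quad B_2=T\cup(H\cap C),\quad C_2=C\cup T .$$
Then $B_i\subseteq C_i$, $B_1\cup B_2=C_1\cup C_2$ and $C_1\cap C_2=C$. There is no crossing of type 1, so $\mathrm{pa}(B_1\cup\{\beta\})\subseteq C_1$. There is none of type 2, so $\mathrm{pa}(B_2)\subseteq C_2$. By (2) and A2, $(C_2,\beta,C)\in\mathcal I$. Since $\alpha\in C_2$, we get $(\alpha,\beta,C)\in\mathcal I$. ∎

**Proof of Proposition 4.4.** Write $W_j=W\setminus\{w_j\}$. We define the following sets of elementary triples $(\gamma,\delta,C)$.

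* $\mathcal S$ contains those with $\delta\in W\subseteq C$, and those with $\delta=x$ and $U\cup\{x\}\subseteq C$.
* $\mathcal S_0$ contains those outside $\mathcal S$ for which $U\subseteq C$, $x\notin C$, and exactly one of $\gamma,\delta$ is $x$.
* For $j\ge1$, $\mathcal S_j$ contains $(w_j,u_j,W_j)$, $(w_j,u_j,W_j\cup\{u_j\})$, and $(u_j,\delta,W_j)$ for $\delta\in W$.

*Step 1: the elementary separations of $\mathcal G_0$ are $\mathcal S\cup\mathcal S_0\cup\dots\cup\mathcal S_m$.* The triples in $\mathcal S$ and $\mathcal S_0$ are separations by (W1). For a triple in $\mathcal S_j$ with $j\ge1$, (W2) confines a connecting walk to $W\cup\{u_j\}$. Every edge between $W$ and $u_j$ has its tail in $C$, so (W1) applies again.

We check that all other elementary triples are connected.

* Let $\delta=u_j$. If $\gamma\in U\cup W_j$, one edge connects. If $\gamma=x$ and some $u_i\notin C$, use $x\leftarrow u_i\leftrightarrow u_j$. If $\gamma=w_j$ and $w_l\notin C$ for some $l\neq j$, use $w_j\to w_l\to u_j$. If $\gamma=w_j$ and $u_i\in\mathrm{an}(C)$ for some $i\ne j$, use $w_j\to u_i\leftrightarrow u_j$. The remaining triples are in $\mathcal S_0\cup\mathcal S_j$.
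* Let $\delta=x$. If $\gamma\notin W$, one edge connects. Let $\gamma=w_j$ and $U\not\subseteq C$. If $u_i\notin C$ for some $i\ne j$, use $w_j\to u_i\to x$. Otherwise use $w_j\to u_i\leftrightarrow u_j\to x$ with any $i\neq j$. The remaining triples are in $\mathcal S\cup\mathcal S_0$.
* Let $\delta\in W$. Outside $\mathcal S$, some $w_j\notin C$. Reversing a connecting walk from $w_j$ to $\gamma$ and appending $w_j\to\delta$ gives a connecting walk from $\gamma$ to $\delta$. If $\gamma\in W$, the edge $w_j\to\gamma$ is such a walk. Otherwise, by the first two cases, one exists unless $(\gamma,\delta,C)\in\mathcal S_0\cup\mathcal S_j$.

*Step 2: adding $x\to u_j$ removes exactly $\mathcal S_0\cup\mathcal S_j$.* The arguments for $\mathcal S$ and for $\mathcal S_l$, $l\notin\{0,j\}$, remain valid in $\mathcal G_j$. The triples in $\mathcal S_0$ are connected by
$$x\to u_j\leftrightarrow u_i,\qquad x\to u_j\leftrightarrow u_i\leftarrow w_l\to\delta,\qquad w_l\to u_i\leftrightarrow u_j\leftarrow x\to x,$$
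where $w_l\notin C$ and $i\ne l$ in the last two walks. The triples in $\mathcal S_j$ are connected by $w_j\to u_i\to x\to u_j$ with $i\neq j$, or by its reverse followed by $w_j\to\delta$.

*Step 3: local agreement.* The conditioning sets occurring in $\mathcal S_0,\dots,\mathcal S_m$ form $m+1$ disjoint families. By Steps 1 and 2, the elementary triples of $\mathcal I_m$ are $\mathcal S\cup\mathcal S_1\cup\dots\cup\mathcal S_m$. For $0\le j\le m$, they differ from those of $\mathcal I(\mathcal G_j)$ exactly in $\mathcal S_j$. Any $m$ conditioning sets miss one of the families, and the corresponding $\mathcal I(\mathcal G_j)$ agrees with $\mathcal I_m$ at all of them.

*Step 4: A4 fails.* Take $C=V\setminus\{x\}$ and $T=H=\{x\}$. Since $x\rightsquigarrow u_1$ at $C$, we have $(T,V\setminus H,C)\notin\mathcal I_m$. The crossing edges are $x\to y$ and $x\leftrightarrow y$ for $y\ne x$, and none is transitive:

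* For $y\in W$, T0 or T4 fails at $C$.
* For $x\to u_j$, T1 fails at $W_j$, where $w_j\rightsquigarrow x$ holds and $w_j\rightsquigarrow u_j$ does not.
* For $x\leftrightarrow u_j$, T5 fails at $V\setminus\{w_1\}$, where $w_1\rightsquigarrow u_j$ holds and $w_1\rightsquigarrow x$ does not.

By Theorem 3.3(b), $\mathcal I_m\notin\mathbb M_\infty$. ∎

**Proof of Proposition 4.6.** Let $P$ be the set of all $p_l$ and $a_l$, and let $Q$ be the set of all $r_l$, $s_l$ and $b_l$. No bidirected edge of $\mathcal H_0$ joins $P$ and $Q$. For $S\subseteq\{1,\dots,m\}$ and a source $z$, put
$$K_S=\bigcup_{l\in S}K_l,\qquad C(z,S)=K_S\cup(\{x,v,w\}\setminus\{z\}).$$

*Step 1: connections from a source.* In $\mathcal H_0$ and in each $\mathcal H_{ij}$, the following holds at $C(z,S)$.

> $(\ast)$ For $y\in C(z,S)$, we have $z\rightsquigarrow y$ if and only if a bidirected path inside $K_S$, possibly trivial, joins a child of $z$ to $y$.

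Such a path gives an open walk. Conversely, consider an open walk to $y$, starting from its last visit to $z$. By (W1), it avoids the other sources. If it entered a block outside $K_S$, it would enter with a head. As no node of that block is conditioned on, it would then follow directed edges forwards and never leave the block. Hence it stays in $K_S$ after its first edge, and (W1) forces all later edges to be bidirected.

Apply $(\ast)$ at $C_0=C(x,\{1,\dots,m\})$. In $\mathcal H_{ij}$, the node $x$ is connected exactly to itself, to $P$, and to the bidirected component of $b_1$ in $\mathcal H_0$. This does not depend on $i$ and $j$, so every $\mathcal I(\mathcal H_{ij})$ agrees with $\mathcal J_m$ at $C_0$.

*Step 2: local agreement.* Let $\mathcal C_{ij}$ consist of the two sets $K_i\cup K_j\cup\{w\}$ and $K_i\cup K_j\cup\{w,x\}$. We claim that $\mathcal I(\mathcal H_{ij})$ and $\mathcal I(\mathcal H_0)$ agree at every $C\notin\mathcal C_{ij}\cup\{C_0\}$.

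In each case of the following table, $\mathcal H_0$ has a walk from $a_i$ to $b_j$ with heads at both ends, colliders in $\mathrm{an}(C)$ and noncolliders outside $C$. This walk can replace the new edge in any connecting walk.

| Case | Walk |
|---|---|
| $K_l$ meets $C$ and contains a node $k\notin C$ | $a_i\leftrightarrow a_l\leftarrow k\to b_l\leftrightarrow b_j$ |
| $K_i\cap C=\emptyset$ | $a_i\leftarrow b_i\leftrightarrow b_j$ |
| $K_j\cap C=\emptyset$ | $a_i\leftrightarrow a_j\to b_j$ |
| $w\notin C$ | $a_i\leftarrow w\to b_j$ |
| $v\notin C$, and $C$ contains blocks $l_1<l_2<l_3$ | $a_i\leftarrow v\to r_{l_1}\leftrightarrow s_{l_2}\leftrightarrow b_{l_3}\leftrightarrow b_j$ |

Suppose that no case applies. Since $C\notin\mathcal C_{ij}$, the set $C$ consists of $v$, $w$, possibly $x$, and some $K_S$ with $i,j\in S$. We verify the conditions of $a_i\leftrightarrow b_j$ for $\mathcal I(\mathcal H_0)$ at $C$.

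Condition T4 is void. A node $\gamma\in K_l$ with $l\notin S$ is connected to both endpoints, by $\gamma\leftarrow a_l\leftrightarrow a_i$ and $\gamma\leftarrow b_l\leftrightarrow b_j$. If $x\notin C$, then $S$ omits an index, because $C\ne C_0$. Every bidirected path from $p_1$ to $a_i$ passes through all the $p_l$, and there is none from $p_1$ to $b_j$. By $(\ast)$, $x$ is connected to neither endpoint. Hence T5 holds, and Lemma 2.2 proves the claim.

Thus $\mathcal J_m$ can differ from $\mathcal I(\mathcal H_{ij})$ only on $\mathcal C_{ij}$, and from $\mathcal I(\mathcal H_0)$ only on $\{C_0\}$. These are $\binom m2+1$ disjoint families, and any $\binom m2$ sets miss one of them.

*Step 3: A4 fails.* Take the cut $(C_0,T,H)$ with $T=\{x\}$ and $H=P\cup\{x\}$. Since $x\rightsquigarrow b_1$ at $C_0$, we have $(T,V\setminus H,C_0)\notin\mathcal J_m$. The crossing edges are $x\to y$, $x\leftrightarrow y$ and $u\leftrightarrow y$, where $u\in P$ and $y\in Q\cup\{v,w\}$.

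If $y\in\{v,w\}$, then at $C_0$ we have $x\rightsquigarrow u$ but not $x\rightsquigarrow y$. The three edges fail T0, T4 and T5, respectively.

Let $y\in Q\cap K_l$. By $(\ast)$, $x\rightsquigarrow y$ fails at $C(x,\{l\})$. So $x\to y$ and $x\leftrightarrow y$ are not transitive.

Finally, suppose that $u\leftrightarrow y$ is transitive, with $u\in P$ and $y\in Q$. Let $S$ consist of the indices of their blocks, so that $|S|\le2$. Both $v$ and $w$ are parents of $u$. By T5, $v\rightsquigarrow y$ at $C(v,S)$ and $w\rightsquigarrow y$ at $C(w,S)$. At these sets $\mathcal J_m$ agrees with $\mathcal I(\mathcal H_0)$. By $(\ast)$, bidirected paths of $\mathcal H_0$ inside $K_S$ join $y$ to an $r$-node and to a $b$-node. A shortest such path from an $r$-node to a $b$-node has the form $r_{l_1}\leftrightarrow s_{l_2}\leftrightarrow b_{l_3}$ with $l_1<l_2<l_3$. This contradicts $|S|\le 2$.

By Theorem 3.3(b), $\mathcal J_m\notin\mathbb M_\infty$. ∎

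**Proof of Theorem 4.2.** *Part (a).* Axioms A0–A3 are conjunctions of $3$-local conditions, so $h_0(n)\le3$ by Theorem 3.3(a).

For the lower bound, let $V=\{1,\dots,n\}$. Let $\mathcal I$ satisfy A0 and have only the two elementary triples $(1,3,V\setminus\{1\})$ and $(2,3,V\setminus\{2\})$. It violates A1, so $\mathcal I\notin\mathbb M_0$.

Delete $1\to3$ from the DG with all directed edges. If $1\notin C$ and some $u\ne1$ is outside $C$, then $1\leftarrow u\to3$ is open. The resulting model therefore agrees with $\mathcal I$ except at $V\setminus\{2\}$. Deleting $2\to3$ instead gives agreement except at $V\setminus\{1\}$. Deleting both edges gives agreement at both of these sets, by (1). Hence no two conditioning sets suffice.

*The upper bound in (c).* Let $\mathcal I\notin\mathbb M_\infty$. If A0 fails, one conditioning set suffices. Otherwise A4 fails for some cut $(C,T,H)$. For each crossing edge, choose a set at which one of its conditions fails. A DMG whose model agrees with $\mathcal I$ at the chosen sets contains no crossing edge, by Lemma 2.2. By Lemma 2.4, its model then disagrees with $\mathcal I$ at $C$. There are $n^2+n(n+1)/2$ possible edges, which gives the bound.

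*The lower bounds in (b) and (c).* For $n=2m+1$ and $n=5m+3$, these follow from Propositions 4.4 and 4.6. For other $n$, add isolated nodes with directed loops to all the graphs, and extend $\mathcal I_m$ or $\mathcal J_m$ in the same way. The local agreement is preserved. The extended model is not in $\mathbb M_\infty$, since this class is closed under restriction. ∎

**Proof of Proposition 4.7.** Let $\mathcal I$ be $\mathcal I_m$ or $\mathcal J_m$. Both satisfy A0.

*Step 1: for each $\beta$, some DMG $\mathcal G^\beta$ has the same elementary triples with target $\beta$ as $\mathcal I$.*

For $\mathcal I_m$, we use the proof of Proposition 4.4. If $\beta=x$, take $\mathcal G_1$. If $\beta=u_l$, take $\mathcal G_j$ with $j\notin\{0,l\}$. If $\beta\in W$, add $x\leftrightarrow u_1$ to $\mathcal G_0$. The triples with target $\beta$ in $\mathcal S,\mathcal S_1,\dots,\mathcal S_m$ remain separations by (W1) and (W2). Those in $\mathcal S_0$ are connected by $x\leftrightarrow u_1\leftrightarrow u_i\leftarrow w_l\to\beta$, where $w_l\notin C$ and $i\ne l$.

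For $\mathcal J_m$, take $\mathcal H_0$ if $\beta$ is a source. If $\beta\in K_l$, take $\mathcal H_{ij}$ with $l\notin\{i,j\}$. We must show that the new edge creates no new connection to $\beta$ at $C\in\mathcal C_{ij}$. In $\mathcal H_0$, the walk $v\to a_l\to\beta$ is already open, and so is $\gamma\leftarrow a_k\leftrightarrow a_l\to\beta$ for $\gamma\in K_k$ with $k\notin\{i,j\}$. Suppose that $x\notin C$. If $i=1$, then $x\to p_1\leftarrow v\to a_l\to\beta$ is open. If $i>1$, then open walks from $x$ stay in $\{x\}\cup K_1$ and cannot use the new edge.

*Step 2: one process for each dependence.* We use the following fact (Spirtes et al., 1993, Theorem 3.2): every directed acyclic graph admits a nondegenerate Gaussian distribution whose conditional independences are exactly its $d$-separations.

Fix an elementary triple $(\alpha,\beta,C)\notin\mathcal I$. Choose a walk in $\mathcal G^\beta$ which is open given $C$, with nodes $\alpha=y_0,\dots,y_k=\beta$. Copy its edges onto the distinct positions $0,\dots,k$, and replace each bidirected edge by a new common parent. The result is an acyclic graph whose skeleton is a path. Let $(Z_0,\dots,Z_k)$ be the variables at the positions under a Gaussian distribution as above, and let $Z(t)$, $t\in\mathbb Z$, be independent copies of this vector.

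Let $Y^y_t$ consist of the variables $Z_i(t)$ with $i<k$ and $y_i=y$, together with $Z_k(t-1)$ if $y=\beta$. For $D\subseteq V$, write $\pi(D)=\{i<k:y_i\in D\}$.

The vector $Z(t)$ is independent of all earlier copies, and the only entries of $Z(t-1)$ in $Y^D_{<t}$ are those indexed by $\pi(D)$. Hence $(A,B,D)$ is absent from the Granger model of $Y$ exactly when $\beta\in B$ and $Z_k$ is dependent on $Z_{\pi(A\setminus D)}$ given $Z_{\pi(D)}$.

This happens for $(\alpha,\beta,C)$, because the entire path is $d$-connecting given $\pi(C)$. Conversely, suppose that it happens for $(A,B,D)$. Then some path from $\pi(A\setminus D)$ to $k$ is $d$-connecting given $\pi(D)$. Its image under $i\mapsto y_i$ is a connecting walk from $A$ to $\beta$ given $D$ in $\mathcal G^\beta$. By Step 1 and A0, $(A,B,D)\notin\mathcal I$. So the Granger model of $Y$ contains $\mathcal I$ and omits $(\alpha,\beta,C)$.

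*Step 3: combining the processes.* As in the product construction of Geiger and Pearl (1988), take these processes independently for all elementary triples outside $\mathcal I$, and concatenate them node by node. Append an independent Gaussian white noise at each node, so that no coordinate is empty. Conditional covariances are block diagonal across the independent components, so the Granger model of the result is the intersection of their Granger models. It contains $\mathcal I$ and omits every elementary triple outside $\mathcal I$. By decomposition and A0, it equals $\mathcal I$. ∎

**Proof of Corollary 4.8.** Choose $m\ge2$ at least as large as the number of independence statements in each axiom. By Proposition 4.4, every instance of an axiom has the same truth value in $\mathcal I_m$ as in some member of $\mathbb M_1$. Thus $\mathcal I_m$ satisfies all the axioms, although $\mathcal I_m\notin\mathbb M_\infty$. By Proposition 4.7, it is the Granger model of a stationary Gaussian time series. ∎
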